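# CONDITIONING FROM A FIXED SOURCE: WHICH MARKOV PROCESSES ADMIT EXACT DOOB CORRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Doob's h-transform conditions a Markov generative model on a terminal constraint, but it changes the initial distribution as well as the generator. We determine when a Doob correction of the generator alone suffices. For an arbitrary Markov process on a Polish space, every constraint can be imposed exactly from the original source if and only if the process is *forgetful*: on no terminal event can a nondegenerate bit of the initial noise be decoded from the sample with vanishing error. No Feller property, transition density, or finite-entropy condition is assumed. For forgetful processes the correction is unique, and near-minimizers of a convex objective recover the conditioned path law in total variation. For other processes, even those that reach every constraint from almost every starting point, a generic constraint inside some event admits no correction. Forgetfulness is equivalent to a weak Poincaré inequality for reversible dynamics and to Cramér's condition for symmetric Lévy dynamics.

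## 1 INTRODUCTION

A constrained generator should return samples that lie in a set $S$ and follow the data distribution conditioned on $S$. Anonymous (2026, Theorems 4.1 and 4.2) achieve this for Markov processes with flow, diffusion, and jump components, using the h-transform with $h(t,x)=\mathbb P(X_1\in S\mid X_t=x)$. Their conditioned process starts from the reweighted law $h(0,\cdot)\,p_0/\mathbb P(X_1\in S)$. Sampling that law is another conditioning problem, so their sampler starts from $p_0$ instead.

They treat two extreme cases. The reweighting disappears under hypotheses that make $X_0$ and $X_1$ independent (their Proposition 4.5). For deterministic flows, the reweighting is all that the transform does (their Corollary 4.7). In between, starting from $p_0$ is generally biased, a limitation they note in their §6.3.

A different harmonic function may remove the bias. Finding one means solving a Schrödinger system. The existence theorems we know for that system require a density with respect to a product measure, or finite entropy together with further hypotheses (Appendix A). Jump processes routinely have endpoint laws with singular parts, and for singular laws the system need not be solvable.

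| Result | Statement | Proof |
|---|---|---|
| Exact conditioning from $p_0$ is equivalent to forgetfulness | Theorem 3.2 | App. C.4 |
| Single constraints; a consistent objective | Theorems 3.3, 3.5 | App. C.2 |
| Generic failure without forgetfulness | Theorem 3.4 | App. C.3 |
| Criteria in terms of the dynamics | §4 | App. C.5, C.6 |

Figure 1: Guide to the results.

**Contributions.**

**(1) A necessary and sufficient condition (§3.1, §3.2).** We obtain a Markov process of Doob form with terminal law $p_{\rm data}(\cdot\mid S)$, as in Theorem 4.1 of Anonymous (2026), but with the initial law unchanged. We identify exactly the processes for which this is possible for every $S$.

**(2) A consistent objective (§3.3).** The conditioned process is a limit of processes with bounded terminal weights, each of which satisfies the constraint almost surely.

**(3) Explicit criteria (§4).** We decide the condition for several classes of generators. The dividing line is not between random and deterministic dynamics: compound Poisson processes on the real line lie on both sides.

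## 2 PRELIMINARIES AND NOTATION

**Notation.** The state space $E$ is Polish; tables correspond to $E=\mathbb R^m\times F$ with $F$ finite. Sets and functions are Borel. For a signed measure, $\|\sigma\|$ is the total mass of $|\sigma|$. The symbol $\sim$ denotes mutual absolute continuity.

**Markov processes and generators.** Let $X=(X_t)_{t\in[0,1]}$ be Markov, with law $\mathbb P$, transition function $p(s,t,x,dy)$, and marginals $p_t$. We call $p_0$ the *source* and take $p_1=p_{\rm data}$. The law of $(X_0,X_1)$ is $R$. A *constraint* is a set $S$ with $p_1(S)>0$, and $p_1^S:=p_1(\cdot\mid S)$. The space-time generator is the pointwise limit

$$\bar{\mathcal L}\varphi(t,x)=\lim_{\Delta\downarrow0}\frac1\Delta\Big(\int\varphi(t+\Delta,y)\,p(t,t+\Delta,x,dy)-\varphi(t,x)\Big).$$

For tabular models, $\bar{\mathcal L}=\partial_t+\mathcal L_t$ on regular functions, where derivatives act on numerical columns and

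$$\mathcal L_tf(x)=\beta_t(x)^\top\nabla f(x)+\tfrac12\sigma_t^2(x)\cdot\nabla^2f(x)+\int[f(y)-f(x)]\,Q_t(dy,x).\tag{1}$$

**Guides.** For $g:E\to[0,\infty)$, set $h_g(t,x)=\int g(y)\,p(t,1,x,dy)$. Every finite nonnegative space-time harmonic function on $[0,1]\times E$ has this form. We call $g$ a *guide* if $0<h_g(0,\cdot)<\infty$ holds $p_0$-a.e., and then define

$$d\mathbb P^g=\frac{g(X_1)}{h_g(0,X_0)}\,d\mathbb P.\tag{2}$$

The guide is *exact for* $\nu$ if $X_1$ has law $\nu$ under $\mathbb P^g$. It is exact for $S$ if it is exact for $p_1^S$. The following facts are classical (Doob, 1957; Palmowski & Rolski, 2002).

**Proposition 2.1 (Guided process).** *Let $g$ be a guide and $h=h_g$. Under $\mathbb P^g$, the process is Markov with initial law $p_0$ and transition function $p(s,t,x,dy)\,h(t,y)/h(s,x)$ on $\{0<h<\infty\}$. Its generator there is $f\mapsto\bar{\mathcal L}(hf)/h$, wherever the limit exists. Wherever $\bar{\mathcal L}$ acts on $h$ and $hf$ as $\partial_t+\mathcal L_t$, with $\mathcal L_t$ as in (1), the parameters are*

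$$\beta_t+\sigma_t^2\nabla\log h,\qquad\sigma_t^2,\qquad Q_t(dy,x)\,\frac{h(t,y)}{h(t,x)}.\tag{3}$$

These corrections have the same form as those of Anonymous (2026, Corollary 4.3), who use $g=\mathbf 1_S$.

## 3 EXACT CONDITIONING FROM A FIXED SOURCE

We first state the characterization (§3.1). We then sharpen each direction (§3.2) and give a learning objective (§3.3).

### 3.1 THE CHARACTERIZATION

**Definition 3.1 (Leaks and forgetfulness).** A *leak* on a constraint $S$ is a sequence of pairs of sets $(A_n,B_n)$ such that

$$p_0(A_n)\to\alpha\in(0,1),\qquad\mathbb P\big(X_1\in S,\ \mathbf 1_{A_n}(X_0)\ne\mathbf 1_{B_n}(X_1)\big)\to0.\tag{4}$$

The process is *forgetful* if no constraint carries a leak. It is *irreducible* if $R(A\times B)>0$ whenever $p_0(A)\,p_1(B)>0$.

Irreducibility says that every constraint can be reached from almost every starting point. Forgetfulness implies it (Lemma B.1).

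**Theorem 3.2 (Processes that admit exact corrections).** *For any Markov process $X$, the following are equivalent.*

*(a) $X$ is forgetful.*

*(b) Every constraint has an exact guide.*

*(c) Every probability measure $\nu\ll p_1$ has an exact guide.*

*In this case each exact guide is unique $p_1$-a.e. up to a positive factor.*

We note three consequences.

First, if $X_0$ and $X_1$ are independent, then $\mathbf 1_S$ is exact. By uniqueness, we recover the process of Anonymous (2026).

Second, a flow $X_1=T(X_0)$ has the constant leak $(T^{-1}B,B)$ whenever $0<p_1(B)<1$. The obstruction for flows is thus a special case.

Third, forgetfulness depends only on the null sets of $R$. Hence it is necessary and sufficient for the Schrödinger system

$$f(x)g(y)R(dx,dy)\ \text{ has marginals }\mu\text{ and }\nu$$

to have a nonnegative measurable solution for all probability measures $\mu\sim p_0$ and $\nu\ll p_1$. This applies to every probability measure $R$ on $E\times E$, singular or not, since the proof uses only the endpoint law.

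### 3.2 INDIVIDUAL CONSTRAINTS

For a single target, the absence of leaks reduces existence to the strict Hall condition familiar from matrix scaling.

**Theorem 3.3 (A single target).** *Let $\nu=g_0\,p_1$ be a probability measure, and suppose that $S=\{g_0>0\}$ carries no leak. Then $\nu$ has an exact guide if and only if*

$$p_0(A)+\nu(B)<1\quad\text{whenever }B\subseteq S,\ \ p_0(A)\,\nu(B)>0,\ \ R(A\times B)=0.\tag{H}$$

*The exact guide is then unique $p_1$-a.e. up to a positive factor.*

For irreducible processes, (H) holds vacuously for every target. A single leak nevertheless rules out most constraints inside the event that carries it. Let $\mathfrak M(S_0)$ be the complete metric space of subsets of $S_0$ modulo null sets, with distance $p_1(S\triangle S')$.

**Theorem 3.4 (Generic failure).** *Suppose that $X$ is irreducible and $S_0$ carries a leak. Then the constraints $S\subseteq S_0$ with no exact guide contain a dense $G_\delta$ subset of $\mathfrak M(S_0)$.*

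The proof splices two nearby constraints along the decodable bit. This forces a small amount of mass to change the bit. We show that this requires extreme values of the guide on a fraction of the target that does not shrink with the perturbation.

### 3.3 LEARNING THE GUIDE

Assume the hypotheses of Theorem 3.3, including (H). Then $g_0$ is a guide (Appendix C.2). For bounded $v$, define the finite convex functional

$$J(v)=\mathbb E\Big[\log\frac{h_{g_0e^{-v}}(0,X_0)}{h_{g_0}(0,X_0)}\Big]+\int v\,d\nu.\tag{5}$$

This is the semi-dual of entropic transport (Cuturi & Peyré, 2018), centred at $g_0$. We do not assume that it is bounded below.

**Theorem 3.5 (Consistency).** *Let $K_n\to\infty$ and $\gamma_n\to0$. Suppose that $|v_n|\le K_n$ and $J(v_n)\le\inf_{|v|\le K_n}J(v)+\gamma_n$. Put $g_n=g_0e^{-v_n}$, and let $g$ be the exact guide. Then*

$$\|\mathbb P^{g_n}-\mathbb P^g\|\to0.$$

Each $\mathbb P^{g_n}$ starts from $p_0$ and ends in $S$ almost surely.

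## 4 WHICH PROCESSES ARE FORGETFUL

### 4.1 TWO SUFFICIENT CONDITIONS

**Proposition 4.1 (A density component).** *Let $k$ be the density of the absolutely continuous part of $R$ with respect to $p_0\otimes p_1$. If $X$ is irreducible and $\int k(x,y)\,p_0(dx)>0$ for $p_1$-a.e. $y$, then $X$ is forgetful. In particular, this holds if $k>0$ a.e.*

For example, consider the time reversal of a noising process that adds a finite, positive amount of Gaussian noise to each numerical column and masks all categorical columns. It has $k>0$ for every data distribution. Its residual dependence between $X_0$ and $X_1$ can therefore be compensated exactly.

Definition 3.1 applies to any pair $(X_s,X_t)$ in place of $(X_0,X_1)$.

**Proposition 4.2 (One forgetful phase).** *If $(X_s,X_t)$ is forgetful for some $s<t$, then $X$ is forgetful.*

Thus a flow from a standard Gaussian source admits exact corrections once it is preceded by an arbitrarily short stationary Ornstein–Uhlenbeck phase. This phase does not change the unconditional output law.

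### 4.2 EXACT CRITERIA IN TERMS OF THE GENERATOR

**Theorem 4.3 (Reversible dynamics).** *Let $X$ be time-homogeneous, with a strongly continuous self-adjoint transition semigroup $(P_t)_{t\ge0}$ on $L^2(\lambda)$, where $\lambda$ is a probability measure and $p_0\sim\lambda$. Then $X$ is forgetful if and only if*

$$\omega(t):=\sup_{|f|\le1}\|P_tf-\lambda(f)\|_{L^2(\lambda)}\to0\quad(t\to\infty).\tag{6}$$

By Röckner & Wang (2001), (6) is equivalent to a weak Poincaré inequality for the Dirichlet form $\mathcal E$: for each $r>0$ there is $C(r)<\infty$ such that $\operatorname{Var}_\lambda f\le C(r)\,\mathcal E(f,f)+r\|f\|_\infty^2$ for all bounded $f$ in its domain. In particular, a spectral gap suffices, also in infinite dimension.

**Theorem 4.4 (Lévy dynamics).** *Let $X_t-X_0$ be a symmetric Lévy process on $\mathbb R^m$, independent of $X_0$, with exponent*

$$\Psi(\xi)=\tfrac12\xi^\top\sigma^2\xi+\int(1-\cos\xi^\top w)\,Q(dw).$$

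*Let $p_0$ have a positive Lebesgue density. Then $X$ is forgetful if and only if Cramér's condition $\liminf_{|\xi|\to\infty}\Psi(\xi)>0$ holds. If it fails, then $\mathbb R^m$ itself carries a leak.*

In the next two examples, $m=1$, $\sigma^2=0$, the source is Gaussian, and jumps occur at rate one.

**Example 4.5 (Singular, with every constraint exact).** Let $Q$ be the law of $\sum_{k\ge1}\pm3^{-k}$ with independent fair signs, so that $\Psi(\xi)=1-\prod_{k\ge1}\cos(3^{-k}\xi)$. If $|\xi|\ge3/2$, some $3^{-k}|\xi|$ lies in $[1/2,3/2]$. Hence $\Psi(\xi)\ge1-\cos\frac12$, and every constraint has an exact guide.

Here $R\perp p_0\otimes p_1$. Indeed, a convergent sum of independent discrete variables has either a singular or an absolutely continuous law (Jessen & Wintner, 1935). No convolution power of $Q$ is absolutely continuous, because $|\hat Q(3^n\pi)|$ is a positive constant. So $X_1-X_0$ is concentrated on a Lebesgue null set.

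**Example 4.6 (Irreducible, with generic failure).** Let $Q$ be uniform on $\{\pm1,\pm\sqrt2\}$. The increment $X_1-X_0$ charges every point of the dense group $G=\mathbb Z+\sqrt2\,\mathbb Z$. By the Lebesgue density theorem, $B+G$ has full measure whenever $B$ has positive measure, so $X$ is irreducible. However, $\Psi(2\pi k)\to0$ along integers $k\to\infty$ with $\operatorname{dist}(k\sqrt2,\mathbb Z)\to0$. By Theorems 4.4 and 3.4, a generic constraint $S\subseteq\mathbb R$ has no exact guide.

### 4.3 SCOPE

The negative results concern corrections of the form (2). They do not exclude other modifications of the model, such as retraining it on conditional data. Theorem 3.4 concerns measurable constraints and does not assert that an interval or a rectangle fails. Theorem 3.5 is a population statement, with no bound on sample size or discretization error.

## 5 CONCLUSION

A Markov generative model can be conditioned on every terminal event by a Doob correction, from its own source, exactly when it is forgetful. Independence of the endpoints is not necessary, and neither is a transition density. Randomness and irreducibility are not sufficient. Quantitative versions of forgetfulness are a natural route to statistical rates for the objective (5).

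## REFERENCES

S. Aida. Uniform positivity improving property, Sobolev inequalities, and spectral gaps. *J. Funct. Anal.*, 158, 1998.

Anonymous. Constrained tabular generation: Exact conditioning of arbitrary Markov processes. Submitted to ICLR 2027, 2026.

A. Beurling. An automorphism of product measures. *Ann. of Math.*, 72, 1960.

J. M. Borwein, A. S. Lewis, and R. D. Nussbaum. Entropy minimization, DAD problems, and doubly stochastic kernels. *J. Funct. Anal.*, 123, 1994.

A. Connes and B. Weiss. Property T and asymptotically invariant sequences. *Israel J. Math.*, 37, 1980.

M. Corstanje, F. van der Meulen, and M. Schauer. Conditioning continuous-time Markov processes by guiding. *Stochastics*, 95, 2023.

M. Cuturi and G. Peyré. Semidual regularized optimal transport. *SIAM Review*, 60, 2018.

S. Dandapanthula and N. M. Boffi. Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884, 2026.

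C. Domingo-Enrich, M. Drozdzal, B. Karrer, and R. T. Q. Chen. Adjoint matching. *ICLR*, 2025.

J. L. Doob. Conditional Brownian motion and the boundary limits of harmonic functions. *Bull. Soc. Math. France*, 85, 1957.

H. Föllmer and N. Gantert. Entropy minimization and Schrödinger processes in infinite dimensions. *Ann. Probab.*, 25, 1997.

R. Fortet. Résolution d'un système d'équations de M. Schrödinger. *J. Math. Pures Appl.*, 19, 1940.

P. Ghosal, M. Nutz, and E. Bernton. Stability of entropic optimal transport and Schrödinger bridges. arXiv:2106.03670, 2022.

Z. Guo, W. Tang, and R. Xu. Conditional diffusion guidance under hard constraint: A stochastic analysis approach. arXiv:2602.05533, 2026.

B. Jamison. Reciprocal processes. *Z. Wahrsch. Verw. Gebiete*, 30, 1974.

B. Jessen and A. Wintner. Distribution functions and the Riemann zeta function. *Trans. Amer. Math. Soc.*, 38, 1935.

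S. Kholkin, E. Burnaev, and A. Korotin. Tilted Schrödinger bridge matching. arXiv:2609.34642, 2026.

C. Léonard. Stochastic derivatives and generalized h-transforms of Markov processes. arXiv:1102.3172, 2011.

C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 34, 2014.

C. Léonard. Revisiting Fortet's proof of existence of a solution to the Schrödinger system. arXiv:1904.13211, 2019.

G.-H. Liu, J. Choi, Y. Chen, B. K. Miller, and R. T. Q. Chen. Adjoint Schrödinger bridge sampler. arXiv:2506.22565, 2025.

M. V. Menon and H. Schneider. The spectrum of a nonlinear operator associated with a matrix. *Linear Algebra Appl.*, 2, 1969.

Z. Palmowski and T. Rolski. A technique for exponential change of measure for Markov processes. *Bernoulli*, 8, 2002.

M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*, 185, 2001.

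L. Rüschendorf and W. Thomsen. Note on the Schrödinger equation and I-projections. *Statist. Probab. Lett.*, 17, 1993.

L. Rüschendorf and W. Thomsen. Closedness of sum spaces and the generalized Schrödinger problem. *Theory Probab. Appl.*, 42, 1997.

K. Schmidt. Asymptotically invariant sequences and an action of SL(2,Z) on the 2-sphere. *Israel J. Math.*, 37, 1980.

B. Simon. Ergodic semigroups of positivity preserving self-adjoint operators. *J. Funct. Anal.*, 12, 1973.

## A RELATED WORK

**Doob's h-transform.** Corstanje et al. (2023), Guo et al. (2026), and Anonymous (2026) condition Markov processes through the likelihood of the terminal event. Léonard (2011) identifies the transformed generator without smoothness, under finite entropy. In these works the terminal weight is given. Our question is whether some weight produces a given terminal law from the original source.

**The bias at time zero.** Domingo-Enrich et al. (2025) identify this bias and avoid it with memoryless noise schedules. Dandapanthula & Boffi (2026) compute it in Gaussian models. The idea of removing it with a Schrödinger bridge is not ours: see Liu et al. (2025) and Kholkin et al. (2026) for diffusions.

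**Schrödinger systems.** Existence goes back to Fortet (1940), Beurling (1960), and Jamison (1974); see Léonard (2014) for a survey. Ghosal et al. (2022, Corollary 2.6) treat continuous positive densities without finite entropy. Léonard (2019) treats measurable positive densities under integrability conditions. Rüschendorf & Thomsen (1993) and Borwein et al. (1994) use entropy minimization. Föllmer & Gantert (1997) and Rüschendorf & Thomsen (1997) study the failure of factorization for general references and its relation to closed sum spaces. Condition (H) comes from matrix scaling (Menon & Schneider, 1969). We know of no earlier necessary and sufficient condition for solvability for all targets with an arbitrary reference, nor of a result like Theorem 3.4.

**Almost invariant sets.** Leaks are a localized form of the asymptotically invariant sequences of Connes & Weiss (1980) and Schmidt (1980). Lemma B.2 adapts Schmidt's observation that their absence makes coboundaries closed. Lemma C.1 is related to Kusuoka's uniform positivity improving property, whose connection with weak spectral gaps is studied by Aida (1998). Lemma C.4 is a sequential version of the analyticity argument of Simon (1973).

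## B SETUP AND BASIC LEMMAS

Write $\mu=p_0$. We use two standard facts throughout. If $\sigma\ll\sigma'$ and $\sigma$ is finite, then $\sigma'(D_n)\to0$ implies $\sigma(D_n)\to0$. Also, a uniformly bounded sequence of functions has a weak* convergent subsequence in $L^\infty(\sigma')$, and its integrals then converge against every finite $\sigma\ll\sigma'$.

**Lemma B.1.** *(i) Forgetful processes are irreducible. (ii) If $X$ is irreducible and $(A_n,B_n)$ is a leak on $S$, then $\mathbf 1_{A_n}\to\alpha$ weak\* in $L^\infty(\mu)$ and $\mathbf 1_{B_n}\to\alpha$ weak\* in $L^\infty(p_1^S)$.*

*Proof.* (i) Suppose $R(A\times S)=0$ and $\mu(A)\,p_1(S)>0$. Then $\mu(A)\le1-p_1(S)<1$, so the constant sequence $(A,\emptyset)$ is a leak on $S$.

(ii) Let $(a,b)$ be a subsequential limit. By (4), $a(x)=b(y)$ for $R$-a.e. $(x,y)\in E\times S$. For each real $r$, the rectangles

$$\{a>r\}\times(S\cap\{b\le r\})\quad\text{and}\quad\{a\le r\}\times(S\cap\{b>r\})$$

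are therefore null. One of the second factors has positive measure, so $\mu(a>r)\in\{0,1\}$. Thus $a$ is constant, and $a=b=\alpha$. ∎

**Lemma B.2.** *Suppose that $S$ carries no leak, and consider convergence in $R$-measure on $E\times S$.*

*(i) If $\phi_j(x)-\psi_j(y)\to0$ and $c_j$ is a $\mu$-median of $\phi_j$, then $\phi_j-c_j\to0$ in $\mu$-probability.*

*(ii) The set of functions $u(x)-v(y)$, with $u$ and $v$ real-valued, is closed.*

*Proof.* (i) We may take $c_j=0$. If the claim fails, then after passing to a subsequence and possibly changing signs, $\mu(\phi_j>r)\ge\varepsilon$ for some $r,\varepsilon>0$. For $0<s<r$ we then have $\varepsilon\le\mu(\phi_j>s)\le1/2$. Moreover,

$$\int_0^rR\big(y\in S,\ \mathbf 1_{\{\phi_j(x)>s\}}\ne\mathbf 1_{\{\psi_j(y)>s\}}\big)\,ds\le\int_{E\times S}\min(|\phi_j-\psi_j|,r)\,dR\to0.$$

For suitable $s_j\in(0,r)$, a subsequence of $(\{\phi_j>s_j\},\{\psi_j>s_j\})$ is a leak, a contradiction.

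(ii) Suppose $u_n(x)-v_n(y)\to\ell$. Applying (i) to differences of terms shows that $u_n(x)-u_n(x')$ is Cauchy in $\mu\otimes\mu$-probability. Pass to an a.e. convergent subsequence. By Fubini's theorem, there is $x'$ such that $u_n-c_n$ converges $\mu$-a.e. to a finite $u$, where $c_n=u_n(x')$. Then $v_n-c_n$ is Cauchy in $p_1^S$-probability. Its limit $v$ satisfies $\ell=u(x)-v(y)$. ∎

## C PROOFS

### C.1 PROOF OF PROPOSITION 2.1

By the Markov property, the density of $\mathbb P^g$ on $\mathcal F_t=\sigma(X_r:r\le t)$ is $Z_t=h(t,X_t)/h(0,X_0)$. Since $Z_0=1$, the measure $\mathbb P^g$ is a probability with initial law $p_0$. We have $0<Z_s<\infty$ almost surely under $\mathbb P^g$. For bounded $f$, Bayes' formula gives

$$\mathbb E^g[f(X_t)\mid\mathcal F_s]=\frac1{h(s,X_s)}\int f(y)\,h(t,y)\,p(s,t,X_s,dy).$$

This gives the transition function and the generator. The Chapman–Kolmogorov equation gives $\bar{\mathcal L}h=0$. Under the last hypothesis, therefore, $\bar{\mathcal L}(hf)=\mathcal L_t(hf)-f\mathcal L_th$, and the product rule gives (3). ∎

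### C.2 PROOF OF THEOREMS 3.3 AND 3.5

The terminal law of $\mathbb P^g$ is equivalent to the restriction of $p_1$ to $\{g>0\}$. Hence an exact guide for $\nu$ satisfies $\{g>0\}=S$ up to a null set.

**Necessity of (H).** Let $\pi$ be the endpoint law under an exact guide, so that $\pi\sim R|_{E\times S}$. If $A,B$ violate (H), then

$$\pi(A^c\times B^c)=1-\mu(A)-\nu(B)\le0.$$

Thus $\mu(A)=1-\nu(B)\in(0,1)$, and $(A,B^c)$ is a constant leak on $S$, a contradiction.

**Setup for sufficiency.** Assume (H), and put $h_0=h_{g_0}(0,\cdot)$. This function has $\mu$-integral one. It is positive a.e. by (H) with $A=\{h_0=0\}$ and $B=S$. So $g_0$ is a guide. Its endpoint law

$$\rho(dx,dy)=\frac{g_0(y)}{h_0(x)}\,R(dx,dy)\sim R|_{E\times S}$$

has first marginal $\mu$ and second marginal equivalent to $\nu$. Any guide $g=g_0e^{-v}$ with $v$ real-valued has endpoint law

$$\pi_v=e^{u(x)-v(y)}\rho,\qquad e^{-u(x)}=\frac{h_g(0,x)}{h_0(x)}=\int e^{-v(y)}\rho(dy\mid x).$$

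The first marginal of $\pi_v$ is $\mu$; call the second $\nu_v$. Adding a constant to $v$ adds the same constant to $u$ and leaves $\pi_v$ unchanged. If $|v|\le K$, then $|u|\le K$ and $J(v)=\int v\,d\nu-\int u\,d\mu$.

**Lemma C.1 (Uniform Hall condition).** *For every $\varepsilon\in(0,1/4]$ there is $\delta=\delta(\varepsilon)\in(0,\varepsilon]$ such that, for $A\subseteq E$ and $B\subseteq S$,*

$$\mu(A)\ge\varepsilon,\quad\nu(B)\ge\varepsilon,\quad\rho(A\times B)\le\delta\quad\Longrightarrow\quad\mu(A)+\nu(B)\le1-\delta.$$

*Proof.* Otherwise there are $A_n,B_n$ of masses at least $\varepsilon$ with $\rho(A_n\times B_n)\to0$ and $\liminf(\mu(A_n)+\nu(B_n))\ge1$. Pass to weak* limits $a,b$ of their indicators. Since $\mathbf 1_{A_n}(x)+\mathbf 1_{B_n}(y)\le1+\mathbf 1_{A_n\times B_n}(x,y)$, we have $a(x)+b(y)\le1$ for $\rho$-a.e. $(x,y)$.

For $s\in(0,1)$, the rectangle $\{a>s\}\times\{b>1-s\}$ is thus null. By (H),

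$$\mu(a>s)+\nu(b>1-s)\le1,$$

with equality only if one term is $0$ and the other is $1$. The integral of the left side over $s$ is $\int a\,d\mu+\int b\,d\nu\ge1$. So equality holds for a.e. $s$. It follows that $a=\alpha$ and $b=1-\alpha$ are constants, with $\alpha\in[\varepsilon,1-\varepsilon]$. Therefore

$$\rho(A_n^c\times B_n^c)=1-\mu(A_n)-\rho(E\times B_n)+\rho(A_n\times B_n)\to0.$$

This makes $(A_n,B_n^c)$ a leak on $S$, a contradiction. ∎

**Lemma C.2 (Near-minimizers are nearly exact).** *Let $K\ge1$ and $0<\gamma\le1$. If $v$ minimizes $J$ over $\{|v|\le K\}$ to within $\gamma$, then for every $\varepsilon\in(0,1/4]$,*

$$\|\nu_v-\nu\|\le\frac{\log(1/\delta(\varepsilon))}K+2\varepsilon+3\sqrt\gamma.$$

*Proof.* Put $L=\log(1/\delta)$. Since $\pi_v$ is a probability, $\rho(u>s+L,\ v\le s)\le e^{-L}=\delta$. By Lemma C.1, either one side of this rectangle has mass below $\varepsilon$, or the two masses sum to at most one. In both cases,

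$$\mu(u>s+L)\le\nu(v>s)+\varepsilon.$$

Integrating over $s\in[-K,K]$ gives $\int u\,d\mu-\int v\,d\nu\le L+2K\varepsilon$. Also, $\int u\,d\mu-\int v\,d\nu_v=\mathrm{KL}(\pi_v\|\rho)\ge0$. Hence

$$\int v\,d(\nu_v-\nu)\le L+2K\varepsilon.\tag{7}$$

Choose $w$ with values $\pm1$ such that $\int w\,d(\nu_v-\nu)=\|\nu_v-\nu\|$. Let $t=\sqrt\gamma$ and $z=t(w-v/K)$. Then $|v+z|\le K$ and $|z|\le2t$. Hoeffding's lemma under $\pi_v(\cdot\mid x)$, followed by (7), gives

$$\begin{aligned}-t^2\le J(v+z)-J(v)&=\int\log\Big(\int e^{-z(y)}\pi_v(dy\mid x)\Big)\mu(dx)+\int z\,d\nu\\&\le\int z\,d(\nu-\nu_v)+2t^2\\&\le-t\|\nu_v-\nu\|+t(L/K+2\varepsilon)+2t^2.\end{aligned}$$

Divide by $t$. ∎

**Lemma C.3 (Tightness).** *For every $\varepsilon\in(0,1/4]$ there is $M<\infty$ with the following property. If $\|\nu_v-\nu\|\le\delta(\varepsilon)/4$ and $u$ has $\mu$-median $0$, then $\mu(|u|>M)\le3\varepsilon$ and $\nu(|v|>M)\le4\varepsilon$.*

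*Proof.* Put $F(s)=\mu(u\le s)$, $G(s)=\nu(v\le s)$, and $L=\log(4/\delta)$. The rectangle $\{u\le s\}\times\{v>s+L\}$ has $\pi_v$-mass at most $e^{-L}=\delta/4$. Hence

$$F(s)\le G(s+L)+\delta/2.\tag{8}$$

The rectangle $\{u>s+L\}\times\{v\le s\}$ has $\rho$-mass at most $e^{-L}$. By Lemma C.1,

$$G(s)\ge\varepsilon,\quad F(s+L)\le1-\varepsilon\quad\Longrightarrow\quad F(s+L)\ge G(s)+\delta.\tag{9}$$

Together these give $F(s+2L)\ge F(s)+\delta/2$ whenever $F(s)\ge2\varepsilon$ and $F(s+2L)\le1-\varepsilon$. Let $M_0=2L\lceil2/\delta\rceil$. By iteration, no $s$ satisfies both $F(s)\ge2\varepsilon$ and $F(s+M_0)\le1-\varepsilon$.

Since $F(-1)\le1/2\le F(0)$, we obtain $F(M_0)>1-\varepsilon$ and $F(-M_0-1)<2\varepsilon$. Take $M=M_0+L+1$. Then (8) gives $G(M)\ge1-2\varepsilon$, and (9) gives $G(-M)<2\varepsilon$. ∎

**Convergence.** Take any sequence of guides $g_0e^{-v_n}$ with $\eta_n:=\|\nu_{v_n}-\nu\|\to0$. By Lemma C.2, such sequences exist and include those of Theorem 3.5. Normalize $u_n$ to have median zero. By Lemma C.3, $(u_n)$ and $(v_n)$ are bounded in $\rho$-probability.

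Let $\phi=u_n-u_k$ and $\psi=v_n-v_k$. Since $\pi_{v_n}$ and $\pi_{v_k}$ have the same first marginal,

$$\int\big(\tanh\phi(x)-\tanh\psi(y)\big)\big(e^{\phi(x)-\psi(y)}-1\big)\,e^{u_k(x)-v_k(y)}\,d\rho=\int\tanh\psi\,d(\nu_{v_k}-\nu_{v_n})\le\eta_n+\eta_k.$$

The integrand on the left is nonnegative. It is at least some $c(M,r)>0$ wherever $|u_n|,|u_k|,|v_n|,|v_k|\le M$ and $|\phi-\psi|\ge r$. Hence $\ell_n=u_n(x)-v_n(y)$ is Cauchy in $\rho$-probability. By Lemma B.2(ii), its limit has the form $u(x)-v(y)$ with $u,v$ finite.

The densities $e^{\ell_n}$ are uniformly integrable, because

$$\int_{\{\ell_n>2M\}}e^{\ell_n}\,d\rho\le\mu(u_n>M)+\nu(v_n<-M)+\eta_n.$$

So $\pi_{v_n}\to\pi:=e^{u(x)-v(y)}\rho$ in total variation, and $\pi$ has marginals $\mu$ and $\nu$. For $g=g_0e^{-v}$, the first marginal condition reads $h_g(0,\cdot)=h_0e^{-u}\in(0,\infty)$ a.e. Thus $g$ is a guide with endpoint law $\pi$, and it is exact.

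The densities in (2) depend only on the endpoints. Therefore $\|\mathbb P^{g_n}-\mathbb P^g\|=\|\pi_{v_n}-\pi\|\to0$.

**Uniqueness.** Let $g_0e^{-v}$ and $g_0e^{-v'}$ be exact. Applying the convergence argument to the alternating sequence gives $\pi_v=\pi_{v'}$. So $(u-u')(x)=(v-v')(y)$ holds $\rho$-a.e. By Lemma B.2(i), both sides are constant. ∎

### C.3 PROOF OF THEOREM 3.4

Let $(A_n,B_n)$ be the leak, and let

$$D_n=\{(x,y)\in E\times S_0:\mathbf 1_{A_n}(x)\ne\mathbf 1_{B_n}(y)\}.$$

Then $R(D_n)\to0$. By Lemma B.1(ii),

$$p_1(C\cap B_n)\to\alpha\,p_1(C)\quad\text{for every }C\subseteq S_0.\tag{10}$$

In particular, $p_1$ has no atom in $S_0$. Each level set $\{S:p_1(S)=c\}$, including the null class, is therefore closed and nowhere dense in $\mathfrak M(S_0)$.

Fix $\tau=\alpha(1-\alpha)/8$. For $M\in\mathbb N$, let $\mathcal G_M$ consist of the constraints $S\subseteq S_0$ having an exact guide $g$ with $p_1^S(|\log g|>M)\le\tau$. Every constraint in $S_0$ with an exact guide lies in some $\mathcal G_M$. By Baire's theorem, it suffices to show that each $\mathcal G_M$ is nowhere dense. Suppose instead that $\mathcal G_M$ is dense in a nonempty open set $O$.

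**Step 1: Splicing two constraints.** Choose a member of $\mathcal G_M\cap O$, and a second member very close to it with a different measure. Label them $S_1,S_2$, with $q_i=p_1(S_i)$. We can arrange that $q_1<q_2\le2q_1$ and that every set between $S_1\cap S_2$ and $S_1\cup S_2$ belongs to $O$. In particular, $O$ contains

$$T_n'=(S_1\cap B_n)\cup(S_2\setminus B_n).$$

Choose $T_n\in\mathcal G_M$ with $p_1(T_n\triangle T_n')\to0$. Set

$$\nu_n=p_1^{T_n},\qquad q=\alpha q_1+(1-\alpha)q_2,\qquad\kappa=(q_2-q_1)/q_1>0.$$

By (10), $p_1(T_n)\to q$ and $\nu_n(B_n)\to\alpha q_1/q\ge\alpha/2$. Define $w_n=q/q_1-1=(1-\alpha)\kappa$ on $B_n$, and $w_n=q/q_2-1$ elsewhere. Then $|w_n|\le\kappa$ and

$$\big\|\mathbf 1_{B_n}p_1^{S_1}+\mathbf 1_{B_n^c}p_1^{S_2}-(1+w_n)\nu_n\big\|\to0.\tag{11}$$

**Step 2: Splicing their guides.** Fix $\eta>0$. Let $\pi^i=f^i(x)g^i(y)R$ be the endpoint law of an exact guide for $S_i$. Replace each factor $f$ by $\min(f,N)+N^{-2}$, with $N$ large. This gives functions $u^i,v^i$, bounded in absolute value by some $L$, such that

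$$\big\|e^{u^i(x)-v^i(y)}R-\pi^i\big\|\le\eta.$$

Let $\tilde u_n$ equal $u^1$ on $A_n$ and $u^2$ elsewhere. Let $\tilde v_n$ equal $v^1$ on $B_n$ and $v^2$ elsewhere. Put

$$\tilde\pi_n=e^{\tilde u_n(x)-\tilde v_n(y)}\,\mathbf 1_{T_n}(y)\,R.$$

Then $\tilde\pi_n(D_n)\le e^{2L}R(D_n)\to0$. Outside $D_n$, the set $E\times T_n$ consists of the two blocks $C_n^1=A_n\times(T_n\cap B_n)$ and $C_n^2=A_n^c\times(T_n\setminus B_n)$. Hence

$$\big\|\tilde\pi_n-\mathbf 1_{C_n^1}\pi^1-\mathbf 1_{C_n^2}\pi^2\big\|\le2\eta+o(1).$$

Within $E\times S_1$, the block $C_n^1$ differs from each of $A_n\times E$ and $E\times B_n$ only inside $D_n\cup(E\times(T_n'\setminus T_n))$. This set has $\pi^1$-mass $o(1)$. The same holds for $\pi^2$, the block $C_n^2$, and the sets $A_n^c\times E$ and $E\times B_n^c$. By (11), the marginals of $\tilde\pi_n$ are therefore within $2\eta+o(1)$ of $\mu$ and $(1+w_n)\nu_n$, respectively.

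Since $T_n\in\mathcal G_M$, it has an exact endpoint law $\pi_n=e^{u_n(x)-v_n(y)}\mathbf 1_{T_n}(y)R$ with $\nu_n(|v_n|>M)\le\tau$. Put

$$\phi_n=u_n-\tilde u_n,\qquad\psi_n=v_n-\tilde v_n,\qquad K=M+L.$$

Then $\nu_n(|\psi_n|>K)\le\tau$, and

$$\sigma_n:=\pi_n-\tilde\pi_n=\big(e^{\phi_n(x)-\psi_n(y)}-1\big)\,\tilde\pi_n.\tag{12}$$

Comparing marginals gives, uniformly over $|F|,|G|\le1$,

$$\Big|\int\big(F(x)-G(y)\big)\,d\sigma_n-\int Gw_n\,d\nu_n\Big|\le4\eta+o(1).\tag{13}$$

**Step 3: An upper bound on the mass crossing the levels $\pm K$.** Let $\theta(s)=\mathbf 1_{\{s>K\}}-\mathbf 1_{\{s<-K\}}$. Since $\theta$ is nondecreasing, (12) shows that $(\theta(\phi_n)-\theta(\psi_n))\,\sigma_n$ is a nonnegative measure. Apply (13) with $F=\theta(\phi_n)$ and $G=\theta(\psi_n)$:

$$I_n:=\int|\theta(\phi_n)-\theta(\psi_n)|\,d|\sigma_n|\le\kappa\tau+4\eta+o(1).\tag{14}$$

**Step 4: A lower bound on the same mass.** Now take $F=\mathbf 1_{A_n\cap\{|\phi_n|\le K\}}$ and $G=\mathbf 1_{B_n\cap\{|\psi_n|\le K\}}$. On $E\times T_n$,

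$$|F(x)-G(y)|\le|\theta(\phi_n)-\theta(\psi_n)|+\mathbf 1_{D_n\cap\{|\phi_n|\le K,\ |\psi_n|\le K\}}.$$

By (12), the last set has $|\sigma_n|$-mass at most $e^{2K}\tilde\pi_n(D_n)=o(1)$. On the other hand,

$$\int Gw_n\,d\nu_n\ge(1-\alpha)\kappa\,(\nu_n(B_n)-\tau)\ge\kappa\Big(\frac{\alpha(1-\alpha)}2-\tau\Big)-o(1)=3\kappa\tau-o(1).$$

Thus (13) gives $I_n\ge3\kappa\tau-4\eta-o(1)$. With (14), this yields $\kappa\tau\le4\eta$. But $\eta>0$ was arbitrary and was chosen after $\kappa$ and $\tau$. This is a contradiction. ∎

### C.4 PROOF OF THEOREM 3.2

Assume (a). By Lemma B.1(i), $X$ is irreducible, so (H) holds for every $\nu\ll p_1$. Theorem 3.3 gives (c) and uniqueness. Clearly (c) implies (b).

Assume (b). An exact guide $g$ for $S$ vanishes a.e. outside $S$ and has $h_g(0,\cdot)>0$ a.e. Hence $p(0,1,x,S)>0$ for $\mu$-a.e. $x$, and $X$ is irreducible. If some constraint carried a leak, Theorem 3.4 would give a constraint with no exact guide. So (a) holds. ∎

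### C.5 PROOF OF PROPOSITIONS 4.1 AND 4.2

**Proposition 4.1.** Suppose $(A_n,B_n)$ is a leak on $S$. Linear combinations of product functions are dense in $L^1(\mu\otimes p_1^S)$. By Lemma B.1(ii), $\mathbf 1_{A_n}(x)\mathbf 1_{B_n^c}(y)$ therefore converges weak* to $\alpha(1-\alpha)$. Hence

$$\liminf_nR\big(A_n\times(S\setminus B_n)\big)\ge\alpha(1-\alpha)\int_{E\times S}k\,d(\mu\otimes p_1)>0,$$

contradicting (4). ∎

**Proposition 4.2.** Suppose $(A_n,B_n)$ is a leak on $S$. Put

$$k(y)=p(t,1,y,S),\qquad k_n(y)=p(t,1,y,S\cap B_n),\qquad B_n'=\{k_n>k/2\}.$$

By the Markov property, the error probability in (4) equals

$$\mathbb E\big[\mathbf 1_{A_n}(X_0)(k-k_n)(X_t)+\mathbf 1_{A_n^c}(X_0)k_n(X_t)\big]\ge\tfrac12\,\mathbb E\big[k(X_t)\,|\mathbf 1_{A_n}(X_0)-\mathbf 1_{B_n'}(X_t)|\big].$$

So $(A_n,B_n')$ is a leak for $(X_0,X_t)$ on $S'=\{k>0\}$. Repeating the argument at time $s$ gives a leak $(A_n,A_n')$ for $(X_0,X_s)$ on $\{x:p(s,t,x,S')>0\}$. This set has full $p_s$-measure, by Lemma B.1(i) applied to $(X_s,X_t)$. Thus $\mathbb P(\mathbf 1_{A_n}(X_0)\ne\mathbf 1_{A_n'}(X_s))\to0$. It follows that $(A_n',B_n')$ is a leak for $(X_s,X_t)$ on $S'$, a contradiction. ∎

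### C.6 PROOF OF THEOREMS 4.3 AND 4.4

In both theorems, $(P_t)$ is a strongly continuous self-adjoint Markov semigroup on $L^2(\lambda)$ that preserves $\lambda$, and $p_0\sim p_1\sim\lambda$. In Theorem 4.4, $\lambda$ is Lebesgue measure.

**Lemma C.4.** *If $X$ is not forgetful, there are $c>0$, a set $C$, and sets $A_n,B_n\subseteq C$ of $\lambda$-measure at least $c$, such that*

$$H_n(t):=\langle\mathbf 1_{A_n},P_t\mathbf 1_{B_n}\rangle_{L^2(\lambda)}\to0\quad\text{for every }t>0.$$

*Here $C=E$ in Theorem 4.3, and $C$ is a ball in Theorem 4.4.*

*Proof.* Take a leak $(A_n',B_n')$ on $S$. After passing to a subsequence and possibly complementing both sets, we have $p_1(S\setminus B_n')\ge p_1(S)/2$. Put $A_n=A_n'\cap C$ and $B_n=(S\setminus B_n')\cap C$. For $C$ and $n$ large, $p_0(A_n)$ and $p_1(B_n)$ are bounded away from zero, and hence so are $\lambda(A_n)$ and $\lambda(B_n)$. Since $R(A_n\times B_n)\to0$, absolute continuity gives $H_n(1)\to0$.

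Let $z_n(t)=\min(P_t\mathbf 1_{A_n},P_t\mathbf 1_{B_n})$. By self-adjointness, $\int z_n(1/2)^2\,d\lambda\le H_n(1)\to0$. Also, $z_n(1/2)\le P_{1/2}\mathbf 1_C\in L^1(\lambda)$. So $\int z_n(1/2)\,d\lambda\to0$.

Positivity gives $P_rz_n(t)\le z_n(t+r)$, so $\int z_n(t)\,d\lambda$ is nondecreasing in $t$. For $0<t\le1$, it follows that

$$H_n(t)=\int P_{t/2}\mathbf 1_{A_n}\,P_{t/2}\mathbf 1_{B_n}\,d\lambda\le\int z_n(t/2)\,d\lambda\to0.$$

By the spectral theorem, each $H_n$ extends holomorphically to $\{\operatorname{Re}t>0\}$, where it is bounded by $\lambda(C)$. Vitali's theorem extends the convergence to all $t>0$. ∎

**Theorem 4.3.** The sets in Lemma C.4 would satisfy $H_n(t)\ge c^2-\omega(t)$. Hence (6) implies forgetfulness.

Conversely, suppose (6) fails. Since $\omega$ is nonincreasing, there are $|f_n|\le1$ such that the functions $\phi_n=P_nf_n$ have $\lambda$-variance bounded away from zero. By the spectral theorem,

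$$\iint(\phi_n(x)-\phi_n(y))^2\,\lambda(dx)\,p(0,1,x,dy)=2\langle f_n,(P_{2n}-P_{2n+1})f_n\rangle\le2\sup_{0\le r\le1}r^{2n}(1-r)\to0.$$

Thus $\phi_n(x)-\phi_n(y)\to0$ in $R$-measure. If $X$ were forgetful, Lemma B.2(i) and $|\phi_n|\le1$ would force $\operatorname{Var}_\lambda\phi_n\to0$, a contradiction. ∎

**Theorem 4.4.** Assume Cramér's condition. Since $\Psi(k\xi)\le k^2\Psi(\xi)$ for integers $k$, we have $c_r:=\inf_{|\xi|\ge r}\Psi(\xi)>0$ for every $r>0$.

If $X$ is not forgetful, take the sets of Lemma C.4 and put $r=1/\operatorname{diam}C$. For $|\xi|\le r$,

$$\operatorname{Re}\big(\hat{\mathbf 1}_{A_n}(\xi)\,\overline{\hat{\mathbf 1}_{B_n}(\xi)}\big)=\int_{A_n}\int_{B_n}\cos\big(\xi^\top(x-y)\big)\,dy\,dx\ge c^2/2.$$

Plancherel's theorem and the Cauchy–Schwarz inequality give

$$H_n(t)\ge\frac{c^2}{2(2\pi)^m}\int_{|\xi|\le r}e^{-t\Psi(\xi)}\,d\xi-\lambda(C)\,e^{-tc_r}.$$

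The right side does not depend on $n$. It is positive for large $t$, because $\Psi\le c_r/2$ near the origin. This contradicts Lemma C.4.

Conversely, suppose $|\xi_n|\to\infty$ and $\Psi(\xi_n)\to0$. Then $\mathbb E\cos(\xi_n^\top(X_1-X_0))\to1$, so $\xi_n^\top(X_1-X_0)\to0$ modulo $2\pi$ in probability. By the Riemann–Lebesgue lemma, $\xi_n^\top X_0$ modulo $2\pi$ converges in law to the uniform distribution. Hence $A_n=B_n=\{x:\cos(\xi_n^\top x)>0\}$ is a leak on $\mathbb R^m$, with $\alpha=1/2$. ∎
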